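\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{A short proof of convergence of the three-step alternating scheme for
proper G-weak regular splittings of type II of a group monotone matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shekhar and Sharma [arXiv:2305.04569] proved that the three-step alternating
iteration scheme converges when it is built from proper G-weak regular
splittings of type II of a group monotone matrix $A$. This note derives their
theorem, under the same hypotheses, from one application of the triangle
inequality: no such splitting increases the vector $A^{\#}|Ax|$, where $x$ is
the error. The proof needs no expansion of the iteration matrix, no auxiliary
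matrix, no infinite series and no Perron--Frobenius theory. The same inequality
gives an explicit convergence rate when finitely many such splittings are used
in an arbitrary order. We also show that a range and null space condition in
their comparison theorems holds automatically for these splittings.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider a possibly singular linear system
\begin{equation}\label{sys}
Ax=b,
\end{equation}
in which $b\in\mathbb{R}^n$ and $A\in\mathbb{R}^{n\times n}$ has
\emph{index one}, that is, $A$ and $A^2$ have equal rank. Such a matrix has a
\emph{group inverse} $A^{\#}$, determined by $AA^{\#}A=A$,
$A^{\#}AA^{\#}=A^{\#}$ and $AA^{\#}=A^{\#}A$. The vector $A^{\#}b$ solves
\eqref{sys} whenever a solution exists. If $A^{\#}\geq0$ entrywise, then $A$ is
\emph{group monotone}. Following Berman and Plemmons \cite{BP}, we call $A=U-V$
a \emph{proper splitting} if $U$ has the same range and the same null space as
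$A$. Wei \cite{Wei} studied the associated iteration
\begin{equation}\label{one}
x^{k+1}=U^{\#}Vx^k+U^{\#}b,\qquad k=0,1,2,\ldots.
\end{equation}
A proper splitting with $U^{\#}\geq0$ is said to be
\begin{enumerate}
\item \emph{proper G-weak regular of type I} if $U^{\#}V\geq0$,
\item \emph{proper G-weak regular of type II} if $VU^{\#}\geq0$.
\end{enumerate}
Given three proper splittings $A=K-L=U-V=X-Y$, Nandi \emph{et al.} \cite{NSM}
perform one step of \eqref{one} with each of them in turn. The result is the
three-step alternating scheme
\begin{equation}\label{three}
x^{k+1}=\mathcal{H}x^k+X^{\#}(YU^{\#}VK^{\#}+YU^{\#}+I)b,
\qquad \mathcal{H}=X^{\#}YU^{\#}VK^{\#}L.
\end{equation}

For two weak regular splittings of a nonsingular matrix with $A^{-1}\geq0$,
convergence of the alternating scheme is due to Benzi and Szyld \cite{BS} for
type I and to Climent and Perea \cite{CP} for type II. For a group monotone
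matrix, Nandi \emph{et al.} \cite[Theorem 4.1]{NSM} proved that
$\rho(\mathcal{H})<1$ when the three splittings are of type I. Shekhar and
Sharma \cite[Theorem 3.5]{SS} reached the same conclusion for type II, where
$\mathcal{H}$ need not be nonnegative. They introduce the nonnegative matrix
$\mathcal{S}=YX^{\#}VU^{\#}LK^{\#}$ and prove that
$\rho(\mathcal{S})=\rho(\mathcal{H})$. They then expand $A^{\#}(I-\mathcal{S})$
to see that it is nonnegative, and finish by bounding the partial sums of
$\sum_k\mathcal{S}^k$. One can also get $\rho(\mathcal{S})<1$ by transposing the
type I theorem, but the proof of that theorem in \cite{NSM} uses the same kind
of expansion and series.

The aim of this note is to prove the theorem of Shekhar and Sharma without any
of these steps. We treat one splitting at a time and find a quantity, depending
only on $A$ and the error, that none of them increases. The ingredients are
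familiar. The identities \eqref{id1} and \eqref{id2} below are one-splitting
forms of relations used in the proof of \cite[Theorem 3.3]{SS}. Taking moduli in
an eigenvalue equation is a classical device, used for instance by Wielandt
\cite{Wie}. Weighted norms are an established tool for splittings \cite{FS,SSA},
as is a common norm for products of matrices \cite{BEN}. In particular, for
nonsingular $A$, the weighted $1$-norm of Section \ref{sec4} is a dual
counterpart of the weighted maximum norms used for type I splittings in
\cite{FS}. Our contribution is the entrywise inequality of Lemma \ref{key},
which holds for singular $A$ as well, and the short argument based on it.

Section \ref{sec2} fixes the notation and records the two identities. Section
\ref{sec3} proves the convergence theorem. Section \ref{sec4} gives two further
consequences, on which the proof does not depend. The comparison and
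semiconvergence theorems of \cite{SS} are not reproved here.

\section{Preliminaries}\label{sec2}

We write $\mathcal{R}(T)$, $\mathcal{N}(T)$ and $\rho(T)$ for the range, null
space and spectral radius of a matrix $T$. Real matrices act on $\mathbb{C}^n$
through real and imaginary parts. Inequalities are entrywise, and $|x|$ is the
vector of moduli of the entries of $x$. By the triangle inequality,
\begin{equation}\label{tri}
|Tx|\leq T|x|\qquad\text{for } T\geq0,\ x\in\mathbb{C}^n.
\end{equation}

A matrix $A$ has index one exactly when
$\mathbb{R}^n=\mathcal{R}(A)\oplus\mathcal{N}(A)$. In that case $A^{\#}$ inverts
$A$ on $\mathcal{R}(A)$ and vanishes on $\mathcal{N}(A)$, so $AA^{\#}$ is the
projector onto the first summand along the second. If $A=U-V$ is a proper
splitting, then $U$ gives the same decomposition. Hence $U^{\#}$ exists and
$UU^{\#}=U^{\#}U=AA^{\#}=A^{\#}A$. Substituting $V=U-A$ now yields
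\begin{align}
AU^{\#}V&=A-AU^{\#}A=VU^{\#}A,\label{id1}\\
A^{\#}VU^{\#}&=A^{\#}-U^{\#}=U^{\#}VA^{\#}.\label{id2}
\end{align}
By \eqref{id2}, $A^{\#}b$ is a fixed point of \eqref{one} for every proper
splitting, and therefore of \eqref{three}. So if $\rho(\mathcal{H})<1$, the
scheme \eqref{three} converges to $A^{\#}b$ from every initial vector.

\section{Convergence of the three-step scheme for splittings of type II}\label{sec3}

We begin with the effect of a single step on the vector $A^{\#}|Ax|$.

\begin{lemma}\label{key}
If $A$ is group monotone and $A=U-V$ is a proper G-weak regular splitting of
type II, then for every $x\in\mathbb{C}^n$,
\[
A^{\#}|AU^{\#}Vx|\;\leq\;A^{\#}|Ax|-U^{\#}|Ax|\;\leq\;A^{\#}|Ax|.
\]
\end{lemma}

\begin{proof}
Since $A^{\#}\geq0$ and $VU^{\#}\geq0$, we may use \eqref{id1}, \eqref{tri} and
\eqref{id2} in this order to get
\[
A^{\#}|AU^{\#}Vx|=A^{\#}|VU^{\#}Ax|\leq A^{\#}VU^{\#}|Ax|
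=A^{\#}|Ax|-U^{\#}|Ax|.
\]
The second inequality of the lemma holds because $U^{\#}\geq0$.
\end{proof}

The theorem of Shekhar and Sharma follows by applying the lemma to an
eigenvector.

\begin{theorem}[{\cite[Theorem 3.5]{SS}}]\label{main}
Suppose that $A$ is group monotone and that each of $A=K-L$, $A=U-V$ and $A=X-Y$
is a proper G-weak regular splitting of type II. Then
$\mathcal{H}=X^{\#}YU^{\#}VK^{\#}L$ satisfies $\rho(\mathcal{H})<1$.
\end{theorem}

\begin{proof}
Let $\mathcal{H}x=\lambda x$ with $x\in\mathbb{C}^n$ and $|\lambda|\geq1$. Then
$|Ax|\leq|A\mathcal{H}x|$, and Lemma \ref{key}, used once for each splitting,
gives
\[
A^{\#}|Ax|\leq A^{\#}|A\mathcal{H}x|
\leq A^{\#}|AU^{\#}VK^{\#}Lx|
\leq A^{\#}|AK^{\#}Lx|
\leq A^{\#}|Ax|-K^{\#}|Ax|.
\]
Thus $|K^{\#}Ax|\leq K^{\#}|Ax|\leq0$, and so $Ax=KK^{\#}Ax=0$. As
$\mathcal{N}(K)=\mathcal{N}(A)$, we get $Lx=Kx-Ax=0$. Hence
$\lambda x=\mathcal{H}x=0$, that is, $x=0$. So $\mathcal{H}$ has no eigenvalue
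of modulus at least $1$.
\end{proof}

The proof is unchanged if the lemma is used $m$ times instead of three. This
gives the next statement, which contains the two-step and nonsingular cases
\cite[Corollaries 3.6--3.8]{SS}.

\begin{corollary}
If $A=U_i-V_i$, $1\leq i\leq m$, are proper G-weak regular splittings of type II
of a group monotone matrix $A$, where $m\geq1$, then
$\rho(U_m^{\#}V_m\cdots U_1^{\#}V_1)<1$.
\end{corollary}

\section{Further consequences for splittings of type II}\label{sec4}

Adding up the entries in Lemma \ref{key} gives a rate of convergence that does
not depend on the order in which the splittings are used.

\begin{theorem}\label{rate}
Let $A=U_i-V_i$, $1\leq i\leq m$, be proper G-weak regular splittings of type II
of a group monotone matrix $A\neq0$. Let $w_j$ and $u_{ij}$ be the $j$th column
sums of $A^{\#}$ and $U_i^{\#}$, respectively, and put
\[
\theta=\max\{1-u_{ij}/w_j:\ 1\leq i\leq m,\ w_j>0\},\qquad
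p(x)=\sum_{j=1}^n w_j|(Ax)_j|.
\]
Then $0\leq\theta<1$. For all $b,x^0\in\mathbb{R}^n$ and every sequence
$i_0,i_1,\ldots$ in $\{1,\ldots,m\}$, the iterates
$x^{k+1}=U_{i_k}^{\#}V_{i_k}x^k+U_{i_k}^{\#}b$ satisfy
\[
\|x^k-A^{\#}b\|_1\leq\theta^k\,p(x^0-A^{\#}b),\qquad k\geq1.
\]
\end{theorem}

\begin{proof}
The nonnegative matrices $A^{\#}$ and $U_i^{\#}$ have the same null space, and
hence the same zero columns. So $u_{ij}>0$ exactly when $w_j>0$. Also
$u_{ij}\leq w_j$, since $A^{\#}-U_i^{\#}=A^{\#}V_iU_i^{\#}\geq0$. Therefore
$0\leq\theta<1$ and $w_j-u_{ij}\leq\theta w_j$ for all $i$ and $j$. As $p(x)$ is
the sum of the entries of $A^{\#}|Ax|$, Lemma \ref{key} gives
\[
p(U_i^{\#}V_ix)\leq\sum_{j=1}^n(w_j-u_{ij})|(Ax)_j|\leq\theta\,p(x).
\]
The errors $e^k=x^k-A^{\#}b$ satisfy $e^{k+1}=U_{i_k}^{\#}V_{i_k}e^k$, so
$p(e^k)\leq\theta^kp(e^0)$. For $k\geq1$ we have $e^k\in\mathcal{R}(A)$. Thus
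$|e^k|=|A^{\#}Ae^k|\leq A^{\#}|Ae^k|$, which implies $\|e^k\|_1\leq p(e^k)$.
\end{proof}

The comparison results \cite[Theorems 3.15, 3.17 and 3.19]{SS} assume, in
addition to the hypotheses of Theorem \ref{main}, that $K+X-A+YU^{\#}L$ has the
same range and null space as $A$. This particular assumption can be omitted.

\begin{corollary}\label{auto}
Under the hypotheses of Theorem \ref{main}, the matrix $W=K+X-A+YU^{\#}L$
satisfies $\mathcal{R}(W)=\mathcal{R}(A)$ and $\mathcal{N}(W)=\mathcal{N}(A)$.
\end{corollary}

\begin{proof}
Using \eqref{id2} once for each splitting, we find
\[
(I-\mathcal{H})A^{\#}=X^{\#}(I+YU^{\#}+YU^{\#}VK^{\#}).
\]
Multiply by $X$ on the left and by $K$ on the right. The projector $AA^{\#}$
acts as the identity on either side of $K$, $V$ and $Y$, and $K+V=U+L$. Hence
\[
X(I-\mathcal{H})A^{\#}K=K+YU^{\#}(K+V)=K+Y+YU^{\#}L=W.
\]
The matrix $I-\mathcal{H}$ leaves $\mathcal{R}(A)$ invariant and is nonsingular
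by Theorem \ref{main}. So each of the four factors $X$, $I-\mathcal{H}$,
$A^{\#}$ and $K$ maps $\mathcal{R}(A)$ bijectively onto itself. The factor $K$
vanishes on $\mathcal{N}(A)$, and the claim follows from
$\mathbb{R}^n=\mathcal{R}(A)\oplus\mathcal{N}(A)$.
\end{proof}

\section{Conclusion}

For a group monotone matrix $A$, no proper G-weak regular splitting of type II
increases the vector $A^{\#}|Ax|$ (Lemma \ref{key}). This one inequality proves
the convergence theorem of Shekhar and Sharma in full (Theorem \ref{main}). For
finitely many such splittings used in any order, it also gives an error bound in
terms of column sums (Theorem \ref{rate}). Finally, the convergence theorem
makes the range and null space assumption in their comparison results redundant
(Corollary \ref{auto}).

\begin{thebibliography}{99}

\bibitem{BS} M. Benzi, D. B. Szyld, Existence and uniqueness of splittings for
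stationary iterative methods with applications to alternating methods,
Numer. Math. 76 (1997) 309--321.

\bibitem{BP} A. Berman, R. J. Plemmons, Cones and iterative methods for best
least squares solutions of linear systems, SIAM J. Numer. Anal. 11 (1974)
145--154.

\bibitem{BEN} R. Bru, L. Elsner, M. Neumann, Convergence of infinite products of
matrices and inner--outer iteration schemes, Electron. Trans. Numer. Anal. 2
(1994) 183--193.

\bibitem{CP} J.-J. Climent, C. Perea, Convergence and comparison theorems for a
generalized alternating iterative method, Appl. Math. Comput. 143 (2003) 1--14.

\bibitem{FS} A. Frommer, D. B. Szyld, Weighted max norms, splittings, and
overlapping additive Schwarz iterations, Numer. Math. 83 (1999) 259--278.

\bibitem{NSM} A. K. Nandi, J. K. Sahoo, D. Mishra, Three-step alternating
iterations for index one matrices, arXiv:1811.12246 (numbering as in this
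version); journal version in Numer. Algorithms 84 (2020) 457--483.

\bibitem{SSA} T. I. Seidman, H. Schneider, M. Arav, Comparison theorems using
general cones for norms of iteration matrices, Linear Algebra Appl. 399 (2005)
169--186.

\bibitem{SS} V. Shekhar, P. Sharma, Additional results on convergence and
semiconvergence of three-step alternating iteration scheme for singular linear
systems, arXiv:2305.04569 (2023).

\bibitem{Wei} Y. Wei, Index splitting for the Drazin inverse and the singular
linear system, Appl. Math. Comput. 95 (1998) 115--124.

\bibitem{Wie} H. Wielandt, Unzerlegbare, nicht negative Matrizen, Math. Z. 52
(1950) 642--648.

\end{thebibliography}

\end{document}
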